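# Extragradient Methods with Sign-Changing Non-Convex Combination: An Exact Criterion for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extragradient methods with non-convex combination of Shutaywi, Kumam, Rehman and Sombut combine two points with weights of sum $1-\phi_k\delta_k$, where $\phi_k\to0$ and $\delta_k\ge\delta>0$. We allow $\delta_k$ to take arbitrary values in $[-1,1]$. We determine exactly when the methods still converge strongly for every solvable pseudomonotone equilibrium problem in their class, that is, with a Lipschitz-type, jointly weakly continuous bifunction that is convex and subdifferentiable in its second variable. The accumulated damping must tend to infinity, its setbacks must vanish, and it must satisfy a total variation denoising condition. The limit is then the minimum-norm solution. If only the last condition fails, there is a problem in $\mathbb R^5$ on which the iterates do not converge. Sufficiency also holds for Halpern's iteration with signed weights for averaged quasi-nonexpansive mappings satisfying demiclosedness.

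**Keywords:** equilibrium problem; non-convex combination; strong convergence; signed anchoring; total variation

**MSC:** 47J25; 47H05; 47H09; 65K15

## 1. Introduction

Let $\Sigma$ be a nonempty closed convex set in a real Hilbert space $\Pi$, and let $\mathcal R:\Pi\times\Pi\to\mathbb R$. The equilibrium problem [1] asks for a point of
$$S=\{q\in\Sigma:\ \mathcal R(q,v)\ge0\ \text{ for all }v\in\Sigma\}.$$

Korpelevich's extragradient method [2] was carried over to this problem in [3]. Its half-space variant comes from [4], and a step size that needs no Lipschitz-type constants comes from [5]. To obtain convergence in norm, Wang et al. [6] followed the extragradient step $s_k\mapsto r_k$ by the *non-convex combination*
$$s_{k+1}=P_\Sigma\big[\phi_ks_k+(1-\phi_k)r_k-\phi_k\delta_ks_k\big].$$
Shutaywi et al. [7] merged these devices into two algorithms. They proved convergence to $s^*=P_S(0)$ when $\phi_k\to0$, $\sum\phi_k=\infty$ and $0<\delta\le\delta_k<1$.

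For those parameters the combination is in fact a convex combination of $s_k$, $r_k$ and the origin, the last with weight $\alpha_k=\phi_k\delta_k$. It ceases to be one when $\delta_k<0$, and the origin then repels the iterate. This suggests the following question.

*Which combinations, with $\delta_k$ of either sign, give strong convergence?*

Nonnegative weights are well understood. Halpern's conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ [8] suffice for averaged nonexpansive mappings [9] and for the subgradient extragradient method [10]. Recent developments of anchoring can be found in [11,12]. To our knowledge, no criterion was available for weights that change sign. The usual argument multiplies a one-sided estimate by $\alpha_k$, so it breaks down at each negative weight.

To state the answer, define the accumulated damping
$$A_k=-\sum_{l<k}\log(1-\alpha_l).$$
The first two conditions are

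**(C1)** $A_k\to+\infty$;

**(C2)** $\sup_{l\ge k}(A_k-A_l)\to0$ as $k\to\infty$.

Under (C1), put $k_n=\min\{k:A_k\ge n\}$ and call $I_n=\{k_n,\dots,k_{n+1}\}$ a *block*. For a real sequence $z$ and $\rho>0$, let
$$K_n(z;\rho)=\min_{h\in\mathbb R^{I_n}}\Big\{\sum_{k\in I_n}(z_k-h_k)^2+\rho\sum_{k_n\le k<k_{n+1}}|h_{k+1}-h_k|\Big\}.$$
This is the optimal value of the discrete Rudin–Osher–Fatemi denoising problem [13]. The third condition is

**(C3)** $\lim_{\rho\downarrow0}\limsup_{n\to\infty}K_n(A;\rho)=0$.

Suppose that $\phi_k\to0$ and $|\delta_k|\le1$. We prove that either algorithm converges strongly on all solvable problems satisfying the hypotheses of [7] **if and only if** (C1)–(C3) hold. For $\delta_k\ge0$ the criterion reduces to $\sum\alpha_k=\infty$. For $A_k=\log k+k^{-p}\sin(k^q)$, with $p>0$ and $0<q\le1$, it reads "$p\ge q$ or $p>1/2$". Necessity refers to the whole pseudomonotone class and is not claimed for its subclasses.

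Several ingredients have precedents. Condition (C2) is a one-sided relative of the Kushner–Clark noise condition [14]. The rescaling in Theorem 1 produces a discrete sweeping process in the sense of Moreau [15]. Lemma 3 uses an example of Güler's type [16], built on the Gaussian curve of Bauschke and Tung [17]. The auxiliary recursion in Lemma 7 balances movement against error, as is done in online optimization [18].

Section 2 fixes notation. Section 3 contains the algorithms and the proof of the criterion. Section 4 treats fixed-point problems and variational inequalities, and Section 5 evaluates the criterion on explicit sequences.

## 2. Preliminaries

A problem is *admissible* if $S\ne\emptyset$ and the hypotheses of [7] hold:

- ($\mathcal R$1) For $x,y\in\Sigma$, we have $\mathcal R(x,x)=0$, and $\mathcal R(x,y)\ge0$ implies $\mathcal R(y,x)\le0$.
- ($\mathcal R$2) $\mathcal R(x,z)\le\mathcal R(x,y)+\mathcal R(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $\Pi$, for some $c_1,c_2>0$.
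- ($\mathcal R$3) $\mathcal R$ is jointly weakly continuous, in the sequential sense.
- ($\mathcal R$4) Each $\mathcal R(x,\cdot)$ is convex and subdifferentiable on $\Pi$.

The set $S$ is then closed and convex. We write $N_\Sigma$ for the normal cone. The projection onto a closed convex set $\Omega$ satisfies
$$\|P_\Omega x-q\|^2\le\|x-q\|^2-\|x-P_\Omega x\|^2,\qquad q\in\Omega.\tag{1}$$

Throughout, $|\alpha_k|<1$ and $\alpha_k\to0$. The letters $c,C$ denote positive constants that may change from line to line. We write $\Delta z_k=z_{k+1}-z_k$. When a block $I_n$ is under discussion, unlabelled sums run over $k_n\le k<k_{n+1}$, and $\operatorname{Var}z=\sum|\Delta z_k|$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ also refer to the block, and $o(1)$ is uniform on the block as $n\to\infty$.

Under (C1) and (C2), set $\tau_k=\exp(A_k-A_{k_n})$ on $I_n$. For large $n$,
$$\tfrac12\le\tau_k\le3,\quad\tau_{k_{n+1}}\ge2,\quad(1-\alpha_k)\tau_{k+1}=\tau_k,\quad\Delta\tau_k=\alpha_k\tau_{k+1}=o(1).\tag{2}$$

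**Lemma 1.** *Assume (C1) and (C2). Then (C3) is equivalent to the same condition with $\tau$ in place of $A$. If it holds, then for each $\epsilon\in(0,1]$ there is $V_\epsilon\ge1$ such that every sufficiently late block carries a sequence $h$ with*
$$\tfrac12\le h_k\le3,\qquad\|\tau-h\|_2^2\le\epsilon,\qquad\operatorname{Var}h\le V_\epsilon.\tag{3}$$
*In that case $\|\Delta\tau\|_2=o(1)$, and for every real sequence $z$ and every $l\in I_n$,*
$$\Big|\sum_{k_n\le k<l}\Delta\tau_k\,z_{k+1}\Big|\le3V_\epsilon\|z\|_\infty+\sqrt\epsilon\,\|\Delta z\|_2.\tag{4}$$

**Proof.** Truncating $h$ to an interval containing the data does not increase the cost defining $K_n$. The logarithm is bi-Lipschitz on $[1/2,3]$. These two facts give the equivalence and (3).

For (4), write $\tau=h+(\tau-h)$ and sum the second part by parts. The same splitting gives $\|\Delta\tau\|_2^2\le V_\epsilon\|\Delta\tau\|_\infty+2\sqrt\epsilon\|\Delta\tau\|_2$. Hence $\limsup_n\|\Delta\tau\|_2\le2\sqrt\epsilon$ for every $\epsilon$. □

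## 3. Main Results

Fix parameters
$$\lambda_1>0,\quad\mu\in(0,1),\quad\phi_k\in(0,1),\ \phi_k\to0,\quad\delta_k\in[-1,1],\quad\varphi_k\in(0,1],\ \inf_k\varphi_k>0.\tag{5}$$
The following are the two methods of [7]. We omit their stopping test, since we study the infinite sequence.

**Algorithms 1 and 2.** In Algorithm 1, take $s_1\in\Sigma$ and write $\bar s_k=s_k$. In Algorithm 2, take $s_1\in\Pi$ and write $\bar s_k=P_\Sigma s_k$.

*Step 1.* Let $m_k$ minimize $\lambda_k\mathcal R(\bar s_k,\cdot)+\frac12\|\bar s_k-\cdot\|^2$ over $\Sigma$.

*Step 2.* Take a subgradient $\omega_k$ of $\mathcal R(\bar s_k,\cdot)$ at $m_k$ with $\bar s_k-\lambda_k\omega_k-m_k\in N_\Sigma(m_k)$. Let $r_k$ minimize $\lambda_k\mathcal R(m_k,\cdot)+\frac12\|\bar s_k-\cdot\|^2$ over
$$\Pi_k=\{z:\langle\bar s_k-\lambda_k\omega_k-m_k,z-m_k\rangle\le0\}.$$

*Step 3.* Put
$$\begin{aligned}s_{k+1}&=P_\Sigma[\phi_ks_k+(1-\phi_k)r_k-\phi_k\delta_ks_k]&&\text{(Algorithm 1)},\\ s_{k+1}&=\phi_k(1-\delta_k)s_k+(1-\phi_k)[\varphi_kr_k+(1-\varphi_k)s_k]&&\text{(Algorithm 2)}.\end{aligned}$$

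*Step 4.* Reading a fraction with zero denominator as $+\infty$, put
$$\lambda_{k+1}=\min\Big\{\lambda_k,\ \frac{\mu(\|\bar s_k-m_k\|^2+\|r_k-m_k\|^2)}{2[\mathcal R(\bar s_k,r_k)-\mathcal R(\bar s_k,m_k)-\mathcal R(m_k,r_k)]_+}\Big\}.$$

Both versions of Step 3 have the form
$$s_{k+1}=P_\Omega[(1-\alpha_k)y_k],\tag{6}$$
where $y_k=s_k+\beta_k(r_k-s_k)$. For Algorithm 1, $\Omega=\Sigma$ and $\beta_k=(1-\phi_k)/(1-\alpha_k)$. For Algorithm 2, $\Omega=\Pi$ and $\beta_k=\varphi_k(1-\phi_k)/(1-\alpha_k)$. In either case $\beta\le\beta_k\le1$ for some $\beta>0$.

**Lemma 2.** *For an admissible problem, put $d_k=\|s_k-\bar s_k\|+\|\bar s_k-m_k\|+\|m_k-r_k\|$. Then:*

- **(F1)** *There is $c>0$ such that, for all large $k$ and all $q\in S$, we have $\|y_k-s_k\|\le d_k$ and $\|y_k-q\|^2\le\|s_k-q\|^2-cd_k^2$.*
- **(F2)** *If $s_k\rightharpoonup s$ and $d_k\to0$ along a subsequence, then $s\in S$.*

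**Proof.** Lemmas 6–8 of [7] do not involve Step 3. They state that $\lambda_k$ decreases to a positive limit and that, for $q\in S$,
$$\|r_k-q\|^2\le\|\bar s_k-q\|^2-\Big(1-\frac{\mu\lambda_k}{\lambda_{k+1}}\Big)\big(\|\bar s_k-m_k\|^2+\|r_k-m_k\|^2\big).$$
Together with (1) and convexity of the squared norm, this gives (F1). For (F2), use ($\mathcal R$3) to pass to the limit in the optimality condition
$$\lambda_k\big(\mathcal R(\bar s_k,v)-\mathcal R(\bar s_k,m_k)\big)\ge\langle\bar s_k-m_k,v-m_k\rangle,\qquad v\in\Sigma.\quad\square$$

**Theorem 1.** *Let $S\subset\Omega$ be nonempty closed convex sets, and let $s_k,y_k,d_k$ satisfy (6), (F1) and (F2). If (C1)–(C3) hold, then $s_k\to s^*=P_S(0)$ strongly.*

**Proof.** On a late block put $x_k=\tau_ks_k$ and $\hat y_k=\tau_ky_k$, so that $x_{k+1}=P_{\tau_{k+1}\Omega}\,\hat y_k$. For $q\in S$, (F1) and (1) give
$$\|\hat y_k-\tau_kq\|^2\le\|x_k-\tau_kq\|^2-cd_k^2,$$
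$$\|x_{k+1}-\tau_{k+1}q\|^2\le\|\hat y_k-\tau_{k+1}q\|^2-\|x_{k+1}-\hat y_k\|^2.$$
Replacing both centres by $hq$, with $h\in\mathbb R$, adds the terms $2(\tau_k-h)\langle q,\hat y_k-x_k\rangle$ and $2(\tau_{k+1}-h)\langle q,x_{k+1}-\hat y_k\rangle$ on the right. With $D_k^2=d_k^2+\|\Delta x_k\|^2$, Young's inequality yields
$$\|x_{k+1}-hq\|^2+cD_k^2\le\|x_k-hq\|^2+C\|q\|^2\big((\tau_k-h)^2+(\tau_{k+1}-h)^2\big).\tag{7}$$

*Step 1: a priori bounds.* Take $h_k$ from (3) with $\epsilon=1$. Let $X_k=\|x_k-h_kq\|$, and let $E_k$ be the last term of (7) for $h=h_k$. Then $\sum E_k\le C_q$. The quantity $(X_k^2+\sum_{k\le l<k_{n+1}}E_l)^{1/2}$ increases by at most $\|q\||\Delta h_k|$ in one step. Hence $\|x_k\|\le\|s_{k_n}\|+C_q$ on the block. In particular $\|s_{k_{n+1}}\|\le\frac12(\|s_{k_n}\|+C_q)$, so $\{s_k\}$ is bounded.

Now (7) gives $X_{k+1}^2-X_k^2+cD_k^2\le E_k+C_q|\Delta h_k|$. Therefore $\sum D_k^2\le C$ and $\operatorname{Var}(X^2)\le C_q$. Subtract the sequences $X^2$ belonging to two points of $S$ and divide by $h_k$. This gives, uniformly in $n$,
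$$\sum D_k^2\le C,\qquad\operatorname{Var}\langle x_k,u\rangle\le C_u\quad\text{for }u\in U:=\operatorname{span}(S-S).\tag{8}$$

*Step 2: the signed sum.* Put $Z_k=\langle s^*,x_k-\tau_ks^*\rangle$. We claim that
$$\sum_{k_n\le k<l}\Delta\tau_kZ_{k+1}\ge-o(1)\qquad(l\in I_n).\tag{9}$$
Fix $\eta,\epsilon\in(0,1)$ and choose $u\in U$ with $\|u-P_{\overline U}s^*\|\le\eta$. Below, $C$ is independent of $\eta$ and $\epsilon$. Let
$$\tau_k^*=\max_{k_n\le l\le k}\tau_l,\qquad Z_k'=\langle u,x_k-\tau_k^*s^*\rangle.$$
Then $0\le\Delta\tau_k^*\le|\Delta\tau_k|$, and $\tau^*-\tau=o(1)$ by (C2). By (8) and Lemma 1,
$$\operatorname{Var}Z'\le C_\eta,\qquad\|Z'\|_\infty+\|\Delta Z'\|_2+\|\Delta Z\|_2\le C.$$

Every $q\in S$ satisfies $\langle s^*,q-s^*\rangle\ge0$ and $\langle s^*-P_{\overline U}s^*,q-s^*\rangle=0$. By (F2) and weak compactness, we have $Z_k\ge-\eta$ and $|Z_k-Z_k'|\le C\eta$ whenever $k$ is large and $d_k$ is below a threshold depending on $\eta$. Boundedness covers the other indices. Thus, for large $k$,
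$$Z_k'\ge-C\eta-C_\eta d_k^2,\qquad|Z_k-Z_k'|\le C\eta+C_\eta d_k^2.$$

Let $Z''$ be the truncation of $Z-Z'$ to $[-C\eta,C\eta]$. The sum in (9) is the sum, over the same range, of
$$\Delta\tau_k^*Z'_{k+1}+\Delta(\tau-\tau^*)_kZ'_{k+1}+\Delta\tau_kZ''_{k+1}+\Delta\tau_k(Z-Z'-Z'')_{k+1}.$$
Since $\Delta\tau=o(1)$ and $\sum_{k\in I_n}d_k^2\le C$, the first term contributes at least $-C\eta-o(1)$ and the fourth contributes $o(1)$. The second contributes $o(1)$, by summation by parts. The third contributes at least $-C(V_\epsilon\eta+\sqrt\epsilon)$, by (4). Letting $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$ proves (9).

*Step 3: conclusion.* Taking $q=s^*$ and $h=\tau_k$ in (7) gives
$$\|x_{k+1}-\tau_{k+1}s^*\|^2\le\|x_k-\tau_ks^*\|^2-2\Delta\tau_kZ_{k+1}+C(\Delta\tau_k)^2.$$
By (9) and Lemma 1, $\tau_l^2\|s_l-s^*\|^2\le\|s_{k_n}-s^*\|^2+o(1)$ on $I_n$. The choice $l=k_{n+1}$ shows that $s_{k_n}\to s^*$. Since $\tau_l\ge1/2$, the whole sequence converges. □

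We turn to necessity. From now on, one of the two algorithms and its parameters are fixed.

**Lemma 3.** *If the algorithm converges in norm for every admissible problem and every starting point, then (C1) and (C2) hold.*

**Proof.** Take $\Pi=\mathbb R$, $\mathcal R=0$ and $s_1=1$. For $\Sigma=[1,\infty)$ we have $r_k=\max\{s_k,1\}$. Hence $s_{k+1}\ge(1-\alpha_k)s_k$, and the limit of $s_k$ is at least $1$. The inequality $\exp(A_k-A_l)\le s_l/s_k$ for $l\ge k$ gives (C2).

For $\Sigma=\mathbb R$ we have $s_k=e^{-A_k}$. So either (C1) holds or $A_k$ has a finite limit. We exclude the latter.

Let $\Sigma=\Pi=L^2(\mathbb R)$. Translates of a suitable Gaussian are unit vectors $u(t)$ with $\langle u(t),u(t')\rangle=e^{-(t-t')^2}$. Put
$$z_j=\exp\Big(-\sum_{l=1}^jl^{-2}\Big)\,u\Big(\sum_{l=1}^jl^{-1}\Big),\qquad j\ge0.$$
Then $z_j\rightharpoonup0$ and $\|z_j\|\ge\varrho:=e^{-\pi^2/6}$. Moreover $\langle z_{l-1}-z_l,z_j\rangle\le0$ for $j\ge l$, with equality for $j=l$. Hence the cone
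$$\Omega_j=\{x:\langle z_{l-1}-z_l,x\rangle\le0\text{ for }1\le l\le j\}$$
contains $z_j$, and every point of the segment $[z_{j-1},z_j]\subset\Omega_{j-1}$ has projection $z_j$ onto $\Omega_j$.

For $\epsilon_l\in(0,2^{-l}]$ let $f=\frac12\sum_l\epsilon_l\operatorname{dist}^2(\cdot,\Omega_l)$, with partial sums $f_j$. Each summand depends on finitely many linear functionals, and the series converges uniformly on bounded sets. So $\mathcal R(x,y)=(f(y)-f(x))/\lambda_1$ is admissible. Here $\lambda_k=\lambda_1$ and $m_k=r_k=\operatorname{prox}_fs_k$. By homogeneity, $x_k=e^{A_k}s_k$ obeys
$$x_{k+1}=(1-\beta_k)x_k+\beta_k\operatorname{prox}_fx_k.\tag{10}$$

Start at $x_1=z_0$. We choose $\epsilon_j$ and $1=N_0<N_1<\cdots$ so that the orbit of (10) for $f_j$ satisfies $\|x_{N_l}-z_l\|<\varrho/3$ for all $l\le j$. If $\epsilon_j$ is small, the inequalities for $l<j$ persist by continuity. The orbit for $f_j$ started at $z_{j-1}$ at time $N_{j-1}$ stays on $[z_{j-1},z_j]$ and tends to $z_j$. Since the steps of (10) are nonexpansive, a suitable $N_j$ exists.

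Letting $j\to\infty$, the orbit for $f$ satisfies $\|x_{N_l}-z_l\|\le\varrho/3$ for all $l$. A strong limit would have norm at most $\varrho/3$ and at least $2\varrho/3$. So $x_k$ does not converge strongly. If $A_k$ has a finite limit, neither does $s_k$. □

In Lemmas 4–7, assume that (C1) and (C2) hold and (C3) fails. Since $K_n$ is nondecreasing in $\rho$, Lemma 1 provides $\epsilon_0\in(0,1]$ with
$$\limsup_nK_n(\tau;\rho)>\epsilon_0\quad\text{for every }\rho>0.\tag{11}$$

Let $\Pi=\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R\cong\mathbb R^5$. Write its points as $x=(a-1,\,b,\,w-1,\,t)$, and put
$$\xi=(a,b,w),\qquad\Sigma=\{t\ge-\tfrac12\},\qquad S_0=\{x\in\Sigma:\xi=0\}.$$
The plan is to let the changes of sign of $\alpha_k$ feed energy into an oscillator $w$, and to convert that energy into motion along $S_0$. The variables $a$ and $b$ set the speed of the oscillator.

Let $\kappa=\mu/100$. A *control* is a sequence $\gamma_k\in[1-3\kappa,1-\kappa]$. The *orbit* of an operator $G:\Sigma\to\Pi$ under this control starts at $(a,b,w,t)=(0,1,0,0)$ and follows
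$$m_k=s_k-(1-4\kappa)G(s_k),\quad r_k=s_k-\gamma_kG(m_k),\quad s_{k+1}=(1-\alpha_k)y_k,\tag{12}$$
with $y_k=s_k+\beta_k(r_k-s_k)$. We write $a_k,b_k,w_k,t_k$ for the coordinates of $s_k$. If $G$ is $\kappa/4$-Lipschitz, then
$$\|G(m_k)-G(s_k)\|\le\tfrac\kappa4\|G(s_k)\|,\qquad\|r_k-m_k\|\le4\kappa\|G(s_k)\|.\tag{13}$$

The next lemma stores a control inside a single bifunction.

**Lemma 4.** *Let $G$ be pseudomonotone and $\kappa/4$-Lipschitz on $\Sigma$, with zero set $S_0$. Suppose that $s_k,m_k\in(\operatorname{int}\Sigma)\setminus S_0$, that the $m_k$ are distinct, and that $\xi(m_k)\to0$. Then (12) is the sequence generated by the algorithm on an admissible problem.*

**Proof.** Extend $G$ to $\Pi$ as $G\circ P_\Sigma$. By (13),
$$\chi(m_k):=\gamma_k-(1-4\kappa)\frac{\langle G(m_k),G(s_k)\rangle}{\|G(m_k)\|^2}\in[\kappa/2,4\kappa].$$
The $m_k$ form a closed discrete subset of $\{\xi\ne0\}$. By Tietze's theorem, $\chi$ extends continuously to that open set, with values in the same interval. Put $\chi=\kappa$ on $\{\xi=0\}$. With $T=\langle G(x),y-x\rangle$, define
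$$F(x,y)=\max\big\{T,\ (1-4\kappa)T-4\kappa\chi(x)\|G(x)\|^2\big\},\qquad\mathcal R=F/\lambda_1.$$

The function $F$ is continuous, is convex in $y$, and has the sign of $T$. This gives ($\mathcal R$1), ($\mathcal R$3), ($\mathcal R$4) and $S\supset S_0$. Also
$$0\le F-T=4\kappa\big[-T-\chi(x)\|G(x)\|^2\big]_+\le\frac{\kappa}{\chi(x)}\|y-x\|^2\le2\|y-x\|^2.$$
Hence $F(x,z)-F(x,y)-F(y,z)\le\langle G(x)-G(y),z-y\rangle+2\|z-x\|^2$, which gives ($\mathcal R$2).

Suppose $\lambda_k=\lambda_1$. The kink of $F(x,\cdot)$ is at $T=-\chi(x)\|G(x)\|^2$. By (13), only the second branch of $F(s_k,\cdot)$ is active at $m_k$ and at $r_k$. So $m_k$ solves Step 1. As $m_k$ is interior, $\Pi_k=\Pi$.

By the choice of $\chi(m_k)$, the point $r_k$ lies on the kink of $F(m_k,\cdot)$. The subdifferential there is $[1-4\kappa,1]\,G(m_k)$, which contains $s_k-r_k$. So $r_k$ solves Step 2. Finally,
$$\begin{aligned}F(s_k,r_k)-F(s_k,m_k)-F(m_k,r_k)&=\langle(1-4\kappa)G(s_k)-G(m_k),r_k-m_k\rangle\\&\le20\kappa^2\|G(s_k)\|^2\le\tfrac\mu2\|s_k-m_k\|^2.\end{aligned}$$
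Thus $\lambda_{k+1}=\lambda_1$. The projections onto $\Sigma$ are inactive, and induction completes the proof. □

We now build $G$. Until the end of Lemma 7, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $\beta$. Three small positive numbers $\nu$, $L$, $\rho_1$ are fixed in this order, each sufficiently small in terms of $\beta,\mu,\epsilon_0$ and its predecessors. Further scales will satisfy $0<\rho_{j+1}\le\rho_j/100$.

Let $\ell_j(t)=3-e^{-t}$ for odd $j$ and $\ell_j(t)=3$ for even $j$. Write $[v]_0^1=\min\{1,\max\{v,0\}\}$, and define on $\Sigma$
$$H_j(v)=\rho_j\int_0^v[z/\rho_j]_0^1\,dz,\qquad\Psi_j(x)=H_j\big(|w|-\rho_j\ell_j(t)\big),$$
$$M(x)=\Big(a,\ \frac{b-|a|}2,\ iw,\ 0\Big)+\sum_j\nabla\Psi_j(x),$$
$$g(x)=L\sum_j\Big(\frac{|a|+|b|}{\rho_j}\Big[9-\frac{|\xi|}{\rho_j}\Big]_0^1+\rho_j\big[|\xi|-6\rho_j\big]_0^1\Big),\qquad G=gM.$$
Let $G^{(j)}$ be the operator obtained by stopping both sums at $j$. When working with $G^{(j)}$, we keep the letters $g$ and $M$ for its factors.

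**Lemma 5.** *For $G$ and every $G^{(j)}$, the factor $M$ is monotone and $C$-Lipschitz, $c|\xi|\le\|M\|\le C|\xi|$, and $0\le g\le CL\le\frac12$. These operators are $\kappa/4$-Lipschitz, and $G$ is pseudomonotone with zero set $S_0$. If $\tilde G$ is $G$ or $G^{(l)}$ with $l>j$, then*
$$\|\tilde G(x)-G^{(j)}(x)\|\le C\rho_{j+1}(1+|\xi|).\tag{14}$$

**Proof.** The map $(a,b)\mapsto(a,(b-|a|)/2)$ is monotone, because $X^2+\frac12Y^2\ge\frac12|XY|$. Multiplication by $i$ is skew. Each $\Psi_j$ is convex, since $H_j$ is convex and nondecreasing and $\ell_j$ is concave. So $M$ is monotone.

On $\Sigma$ we have $1\le\ell_j\le3$. Thus $\Psi_j$ vanishes for $|w|\le\rho_j$, and $\|\nabla\Psi_j\|\le C\rho_j$. The terms of the Hessians involving $H_j''$ are supported in the disjoint annuli $\rho_j\le|w|\le4\rho_j$. The remaining terms sum to at most $C\sum_{\rho_j<|w|}(\rho_j/|w|+\rho_j^2)\le C$. So $M$ is $C$-Lipschitz, and it vanishes on $S_0$. The lower bound on $\|M\|$ holds because each $\nabla_w\Psi_j$ is a real multiple of $w$.

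Geometric summation gives $g\le CL$, and $\|\nabla g\|\le CL/|\xi|$ almost everywhere. Hence $gM$ is $CL$-Lipschitz. For the full sum, $g>0$ off $S_0$, so monotonicity of $M$ implies pseudomonotonicity of $G$.

For (14), the tail of $M$ and the tail of the second part of $g$ are $O(\rho_{j+1})$. The tail of the first part of $g$ is bounded and supported in $\{|\xi|\le9\rho_{j+1}\}$. □

Put $\theta_k=\beta_k\gamma_kg(m_k)$ and $\theta_k'=(1-4\kappa)g(s_k)$, both in $[0,\frac12]$. Then
$$a(m_k)=(1-\theta_k')a_k,\qquad b(m_k)=\big(1-\tfrac{\theta_k'}2\big)b_k+\tfrac{\theta_k'}2|a_k|,$$
$$\begin{aligned}a_{k+1}&=(1-\alpha_k)\big(1-\theta_k(1-\theta_k')\big)a_k+\alpha_k,\\ b_{k+1}&=(1-\alpha_k)\Big[\Big(1-\tfrac{\theta_k}2\big(1-\tfrac{\theta_k'}2\big)\Big)b_k+\tfrac{\theta_k}2\big(1-\tfrac{3\theta_k'}2\big)|a_k|\Big].\end{aligned}\tag{15}$$
The last component of $M$ is nonpositive. Hence all orbits are well defined, with $t\ge0$ and $b>0$ at every $s_k$ and $m_k$.

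**Lemma 6.** *Along every orbit of $G$, both $\xi(s_k)$ and $\xi(m_k)$ tend to $0$. Along the orbits of $G^{(j)}$, uniformly in the control, $a_k\to0$, $b_k\to0$, and eventually $|\xi(s_k)|,|\xi(m_k)|<6\rho_j$.*

**Proof.** Write $\rho=\rho_j$, and let $G$ stand for either operator. For $q\in S_0$,
$$\|r_k-q\|^2=\|s_k-q\|^2-\|s_k-m_k\|^2+\|r_k-m_k\|^2-2\gamma_k\langle G(m_k),m_k-q\rangle.$$
The inner product is nonnegative, by monotonicity of $M$. Taking $q$ nearest to $s_k$ and using (13), we get
$$|\xi(y_k)|^2\le|\xi(s_k)|^2-\tfrac\beta2\|G(s_k)\|^2.$$
Where $|\xi|\ge7\rho$ we have $\|G\|\ge cL\rho^2|\xi|$. So for some $\vartheta<1$ independent of the control,
$$|\xi(s_{k+1})|\le(1+|\alpha_k|)\max\{\vartheta|\xi(s_k)|,7\rho\}+2|\alpha_k|.$$
Thus $\limsup|\xi(s_k)|\le7\rho$. For the full operator $j$ is arbitrary, which proves the first assertion.

For $G^{(j)}$, the points $s_k,m_k$ eventually lie in $\{|\xi|\le8\rho\}$. There $\Psi_l=0$ for $l<j$, and
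$$g=\Gamma(|a|+|b|)+L\rho\big[|\xi|-6\rho\big]_0^1,\qquad\Gamma:=L\sum_{l\le j}\rho_l^{-1}\in[L/\rho,\,2L/\rho].\tag{16}$$
Hence $\theta_k\ge c\Gamma(|a_k|+b_k)$. By (15), $|a_{k+1}|\le|a_k|-c\Gamma a_k^2+o(1)$, so $a_k\to0$. Then $b_{k+1}\le b_k-c\Gamma b_k^2+o(1)$, so $b_k\to0$.

The difference $v_k=w_k-a_k$ satisfies $v_{k+1}=(1-\alpha_k)(v_k-\theta_kY_k)$, where
$$Y_k=iw_k+\nabla_w\Psi_j(s_k)+O(L\rho)+o(1).$$
Let $k$ be large. If $|v_k|\ge5\rho$, then $|w_k|\ge4\rho$ and $\nabla_w\Psi_j(s_k)=\rho w_k/|w_k|$, so $\langle Y_k,v_k\rangle\ge3\rho^2$. In all cases $|Y_k|\le C\rho$ and $\theta_k\le CL$. For small $L$ it follows that
$$|v_{k+1}|\le(1-\alpha_k)\max\{|v_k|,\,5.5\rho\}.$$
Iterating and using (C1) and (C2) gives $\limsup|v_k|\le5.5\rho$. Since $|\xi(m_k)|\le(1+CL)|\xi(s_k)|$, the claim follows. None of these bounds depends on the control. □

**Lemma 7.** *There is $t_*\in(0,1)$, independent of $j$ and of the scales, with the following property. For odd $j$, every finite initial segment of a control can be continued so that the orbit of $G^{(j)}$ has $t_k>t_*$ at some later index.*

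**Proof.** Write $\rho=\rho_j$. By (11), there are arbitrarily late blocks with $K_n(\tau;\rho)>\epsilon_0$. Take one, and continue the control arbitrarily up to its start. Below, $o(1)$ refers to $n\to\infty$ with $\rho$ fixed. By Lemma 6 and (16), however we proceed, $g=\Gamma(|a|+b)=o(1)$ at $s_k$ and $m_k$ on the block. In particular $g(m_k)=(1+o(1))g(s_k)$.

*Step 1: a reference speed.* Starting from $(\bar a_{k_n},\bar b_{k_n})=(a_{k_n},b_{k_n})$, define
$$u_k=(1-2\kappa)\beta_k\Gamma\,\frac{|\bar a_k|+\bar b_k}{\tau_k},\qquad\bar a_{k+1}=(1-u_k)\bar a_k+\Delta\tau_k,\qquad\bar b_{k+1}=e^{-u_k/2}\bar b_k+\tfrac12u_k|\bar a_k|.$$
For each fixed small $\eta>0$, the box $|\bar a|\le\eta$, $0\le\bar b\le2\eta$ is invariant when $n$ is large. Indeed, in it we have $c\Gamma|\bar a_k|\le u_k\le1$ and $1-e^{-u_k/2}\ge u_k/4$, while $\Delta\tau_k=o(1)$. Hence $\bar a_k$, $\bar b_k$ and $u_k$ are $o(1)$.

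Put $Q=\sum u_k|\bar a_k|$. The sequence $h=\tau-\bar a$ has variation $Q$, and $\|\tau-h\|_2^2\le C\rho Q/L+o(1)$. Therefore $\epsilon_0<C\rho Q/L+o(1)$. Summing the recursion for $\bar b$ gives $\sum u_k\bar b_k\le2Q+o(1)$. For large $n$ we conclude that
$$\rho Q\ge cL\epsilon_0,\qquad\rho\sum u_k^2\le CLQ.\tag{17}$$

*Step 2: a resonant phase.* Define $\zeta$ backwards by
$$\zeta_{k_{n+1}}=0,\qquad\zeta_k=(1-u_k)\zeta_{k+1}+u_k\operatorname{sgn}\bar a_k.$$
Then $|\zeta_k|\le1$, $|\Delta\zeta_k|\le2u_k$, and $\Delta(\zeta\bar a)_k=\zeta_{k+1}\Delta\tau_k-u_k|\bar a_k|$. Thus $\sum\Delta\tau_k\zeta_{k+1}=Q+o(1)$.

The Bessel function $J(v)=\frac1{2\pi}\int_0^{2\pi}\cos(\psi-v\sin\psi)\,d\psi$ has $J(0)=0$ and $J'(0)=1/2$. It therefore has a Lipschitz inverse near $0$. For $\psi\in[0,2\pi]$ put
$$T_k=\psi+\sum_{k_n\le l<k}u_l,\qquad\sigma_k=-J^{-1}(\nu\zeta_k)\sin T_k,\qquad\Theta_k=T_k+\sigma_k.$$
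Then $\sigma_k=O(\nu)$ and $\Delta\Theta_k=(1+O(\nu))u_k$. The mean of $\cos\Theta_k$ over $\psi$ is exactly $\nu\zeta_k$. So we can fix $\psi$ with
$$\sum\Delta\tau_k\cos\Theta_{k+1}\ge\nu Q/2.\tag{18}$$

*Step 3: a control that follows this phase.* The numbers $\theta_k'$ and $g(m_k)>0$ do not depend on $\gamma_k$. Choose $\gamma_k$ so that
$$1-\tfrac{\theta_k}2\big(1-\tfrac{\theta_k'}2\big)=e^{-\Delta\Theta_k/2}.\tag{19}$$
This forces $\theta_k=(1+O(\nu))u_k$. We must check that $\gamma_k\in[1-3\kappa,1-\kappa]$. Put
$$X_k=|\tau_ka_k-\bar a_k|,\qquad X_k'=|e^{\sigma_k/2}\tau_kb_k-\bar b_k|.$$
We show by induction that $X_k'+2X_k\le C_1\nu\bar b_k$, for a constant $C_1\ge1$ depending only on $\beta$. This holds at $k_n$. If it holds at $k$, then
$$(1-2\kappa)\beta_kg(m_k)=(1+O(C_1\nu))u_k.$$
So $|\gamma_k-(1-2\kappa)|\le\kappa$, provided $\nu$ is small. By (2), (15) and (19),
$$X_{k+1}\le(1-0.9u_k)X_k+C\nu u_k|\bar a_k|,$$
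$$X_{k+1}'\le e^{-u_k/2}X_k'+0.6u_kX_k+C\nu u_k|\bar a_k|,$$
with $C$ independent of $C_1$. Consequently
$$X_{k+1}'+2X_{k+1}\le e^{-u_k/2}(X_k'+2X_k)+3C\nu u_k|\bar a_k|.$$
Comparison with the recursion for $\bar b$ closes the induction when $C_1\ge6C$.

*Step 4: motion along $S_0$.* We now have $\theta_k'=O(u_k)$, $\theta_k=\Delta\Theta_k+O(u_k^2)$ and $w(m_k)=w_k+O(\rho u_k)$. Also
$$\tau_{k+1}w_{k+1}=\tau_k\big(w_k-i\theta_kw(m_k)-\theta_k\nabla_w\Psi_j(m_k)\big)+\Delta\tau_k.$$
Hence $W_k=e^{i\Theta_k}\tau_kw_k$, which is $O(\rho)$, satisfies
$$\Delta W_k=e^{i\Theta_{k+1}}\big(\Delta\tau_k-\tau_k\theta_k\nabla_w\Psi_j(m_k)\big)+O(\rho u_k^2).$$
Let $P=\sum\theta_k|\nabla_w\Psi_j(m_k)|$. Summing real parts and using (17) and (18) gives
$$\nu Q/2\le C\rho+CLQ+3P.$$
Take $L$ so small that $CL\le\nu/4$. Then (17) yields $\rho P\ge c\nu L\epsilon_0-C\rho^2$.

Since $j$ is odd, $-\partial_t\Psi_j=\rho e^{-t}|\nabla_w\Psi_j|$. Therefore
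$$\tau_{k+1}t_{k+1}=\tau_kt_k+\tau_k\theta_k\,\rho\,e^{-t(m_k)}|\nabla_w\Psi_j(m_k)|.$$
If $t_k>1$ somewhere on the block, we are done. Otherwise $t(m_k)\le2$ throughout, and
$$t_{k_{n+1}}\ge c\rho P\ge c\nu L\epsilon_0-C\rho_1^2.$$
Choose $t_*$ to be a small multiple of $\nu L\epsilon_0$, and then choose $\rho_1$ small. □

**Theorem 2.** *Fix parameters as in (5). For each of Algorithms 1 and 2, the following are equivalent.*

1. *For every admissible problem in every real Hilbert space, every generated sequence converges in norm.*
2. *For every such problem, every generated sequence converges in norm to $P_S(0)$.*
3. *Conditions (C1)–(C3) hold.*

*If (C1) and (C2) hold and (C3) fails, then the algorithm generates a nonconvergent sequence on an admissible problem in $\mathbb R^5$.*

**Proof.** Lemma 2 and Theorem 1 give 3 ⇒ 2, and 2 ⇒ 1 is trivial. In view of Lemma 3, it remains to prove the last assertion.

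We choose the scales, the control and indices $1=N_0<N_1<\cdots$ in stages. At stage $j$, the scales $\rho_1,\dots,\rho_j$ and the $\gamma_k$ with $k<N_{j-1}$ are known. The points $m_1,\dots,m_{N_{j-1}}$ of the orbit of $G^{(j)}$ are distinct.

**Case 1: $j$ is odd.** By Lemma 7, continue the control up to some $N_j$ so that $t_{N_j}>t_*$.

**Case 2: $j$ is even.** Continue the control arbitrarily. By Lemma 6, eventually only $\Psi_j$ acts, and it does not depend on $t$. Thus $t_{k+1}=(1-\alpha_k)t_k$ for large $k$, and (C1) provides $N_j$ with $t_{N_j}<t_*/2$.

In both cases $b(m_k)>0$, so $G^{(j)}(m_k)\ne0$. The map $I-(1-4\kappa)G^{(j)}$ is injective, and hence so is $\gamma_k\mapsto m_{k+1}$. Successive arbitrarily small changes of the new $\gamma_k$ therefore make $m_1,\dots,m_{N_j}$ distinct, while preserving the strict inequality for $t_{N_j}$.

These finitely many conditions are open, and the operators are uniformly Lipschitz. By (14), we can choose $\rho_{j+1}\le\rho_j/100$ so small that the conditions also hold for $G$ and for all $G^{(l)}$ with $l>j$, whatever the later scales are. This completes stage $j$.

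The resulting orbit of $G$ has distinct points $m_k$, and $t_k$ does not converge. By Lemmas 4–6, the algorithm generates this orbit on an admissible problem. □

## 4. Applications

Theorem 1 uses only (F1) and (F2), so it applies to other anchored iterations. A mapping $\mathcal T:\Sigma\to\Sigma$ is *quasi-nonexpansive* if it has a fixed point and $\|\mathcal Tx-q\|\le\|x-q\|$ for all $x\in\Sigma$ and all fixed points $q$.

**Corollary 1.** *Let $\mathcal T$ be quasi-nonexpansive, with $I-\mathcal T$ demiclosed at $0$. Let $u\in\Pi$, $\omega\in(0,1)$ and $s_1\in\Sigma$. If $\alpha_k\in(-1,1)$ tends to $0$ and satisfies (C1)–(C3), then*
$$s_{k+1}=P_\Sigma\big[\alpha_ku+(1-\alpha_k)\big((1-\omega)s_k+\omega\mathcal Ts_k\big)\big]$$
*converges strongly to $P_{\operatorname{Fix}\mathcal T}(u)$.*

**Proof.** Translate so that $u=0$. The set $S=\operatorname{Fix}\mathcal T$ is closed and convex. With $y_k=(1-\omega)s_k+\omega\mathcal Ts_k$ and $d_k=\|s_k-\mathcal Ts_k\|$, (F1) holds with $c=\omega(1-\omega)$. Condition (F2) is demiclosedness. Apply Theorem 1. □

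**Corollary 2.** *Let $G:\Pi\to\Pi$ be monotone and Lipschitz, let $\mathcal R(x,y)=\langle G(x),y-x\rangle$, and suppose $S\ne\emptyset$. Under (5) and (C1)–(C3), both algorithms converge strongly to the minimum-norm solution of the variational inequality.*

**Proof.** The estimates from [7] behind (F1) do not use ($\mathcal R$3). Along a subsequence as in (F2), monotonicity and Step 1 give
$$\langle G(v),v-\bar s_k\rangle\ge\langle G(\bar s_k),v-\bar s_k\rangle\ge-o(1),\qquad v\in\Sigma.$$
The weak limit lies in $S$ by Minty's lemma. Apply Theorem 1. □

## 5. Illustration

The following examples are decided analytically.

**Example 1.** If (C1) holds and $\sum_{k\in I_n}|\alpha_k|$ is bounded, then the choice $h=A$ proves (C3). In particular, for $\delta_k\ge0$ the criterion is just $\sum\phi_k\delta_k=\infty$.

**Example 2.** Take $\phi_k=1/(40k)$, as in the experiments of [7]. Let $\delta_k\in[-1,1]$ have arithmetic means tending to some $\bar\delta>0$. Abel summation gives
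$$A_l-A_k=\big(\bar\delta/40+o(1)\big)\log(l/k)+o(1)$$
as $k\to\infty$, uniformly in $l\ge k$. So (C1) and (C2) hold and $k_{n+1}/k_n$ is bounded. Example 1 gives (C3). Convergence to $s^*$ thus survives when $\delta_k=-1$ on any set of natural density less than $1/2$ and $\delta_k=1$ elsewhere.

**Example 3.** Let $p>0$ and $0<q\le1$. Suppose that, for large $k$ and up to an additive constant,
$$A_k=\log k+k^{-p}\sin(k^q).$$
Such weights are realized by $\phi_k=\max\{|\alpha_k|,1/(k+1)\}$ and $\delta_k=\alpha_k/\phi_k$. Conditions (C1) and (C2) hold, and a late block is asymptotically an interval $[N,eN]$.

If $p\ge q$, the variation of $A$ on blocks is bounded, so (C3) holds. If $p>1/2$, taking for $h$ the non-oscillating part of $A$ gives $K_n(A;\rho)\le C(N^{1-2p}+\rho)$, and (C3) holds again.

Now let $p<q$ and $p\le1/2$. The block contains at least $cN^q$ disjoint periods of the sine. Each has at least $cN^{1-q}$ indices where the sine is at least $1/2$, and as many where it is at most $-1/2$. Over one period, $\log k$ changes by $O(N^{-q})=o(N^{-p})$. So on each period, a competitor $h$ either has variation at least $cN^{-p}$ or has squared error at least $cN^{1-q-2p}$. Hence
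$$K_n(A;\rho)\ge c\min\{\rho N^{q-p},\,N^{1-2p}\},$$
with $c$ independent of $\rho$, and (C3) fails.

The algorithms therefore converge on all admissible problems exactly when **$p\ge q$ or $p>1/2$**. For $p=1/4$ and $q=1/2$ we have $\sum\alpha_k^2<\infty$, and $A_k-\log k$ converges, just as it does for Halpern's weights $1/(k+1)$. The iterates nevertheless fail to converge on some problem in $\mathbb R^5$.

## 6. Conclusions

For $\phi_k\to0$ and $|\delta_k|\le1$, conditions (C1)–(C3) describe all non-convex combinations for which the two methods of [7] converge strongly on every admissible problem. The criterion depends only on the products $\phi_k\delta_k$, and every such combination selects the minimum-norm solution. Our counterexample for (C3) uses a nonsmooth pseudomonotone bifunction. Whether a weaker condition suffices for monotone problems remains open.
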